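# Exact Many-User Rates for Linear Coded Caching of Correlated Contents with One Commonness Level, Outside a Narrow Memory Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching is studied for $N$ files built from independent subfiles, each shared by a subset of the files. Suppose that every subfile belongs to exactly $l<N$ files. For every $N$ and $l$, the optimal worst-case rate of linear codes is determined exactly in the limit of many users, for all cache capacities $M$ outside a window of $O(\log N)$ files. Above the window, uncoded placement is optimal among all linear placements, even if the delivery is nonlinear. Below it, the optimal curve is the mirror image of the uncoded one and requires coded placement. For independent files, the many-user rate under linear placement is exactly $(N/M-1)(1-(1-M/N)^N)$ whenever $M\ge\min\{N/2,\sqrt N+4\ln N\}$. For libraries that mix several levels of commonness, the many-user rate under linear placement is determined within a factor $1+2/\sqrt N$. Codes that are nonlinear in both phases are not covered.

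## I. Introduction

In coded caching [1], user caches are filled during a *placement phase*, and a single broadcast serves all the requests during a *delivery phase*. Yang and Gündüz [2] extended this problem to correlated contents. In their model each file is a union of independent subfiles, and the number of files containing a subfile is its *level of commonness*. They proposed correlation-aware schemes with uncoded placement and compared them with a cut-set bound, leaving the optimal rate open. Hassanzadeh et al. [3] treated general sources, with near-optimality results for two files and for three files with two users.

For libraries with a single level $l$, Wan, Tuninetti, Ji and Caire [4] proved a converse under uncoded placement. They matched it in several cases, including distinct demands and $l\in\{1,2,N-1,N\}$. That converse does not tell us whether, or when, the caches should be coded.

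This question is difficult even for independent files. There the trade-off is known under uncoded placement [5], and within a factor $2.00884$ in general [6]. The bounds of [6] become tight as $N\to\infty$ if there are at most five users or if about half of the library or more is cached. Coded placement is known to help for small caches [7]–[9], and exact results under linearity assumptions are available for three users [10], [11].

In this paper we fix the library and let the number of users $K$ grow. For a library with one level $l<N$, put

$$U(M)=\sum_{j=1}^{N-l+1}\frac{\binom{N-j}{l-1}}{\binom{N-1}{l-1}}\Big(1-\frac{lM}{N}\Big)^j,\qquad 0\le M\le N/l. \tag{1}$$

Our main result, Theorem 4, gives an explicit threshold $M_0$ with two properties.

- For $M\ge M_0$, the many-user rate under linear placement and arbitrary delivery is exactly $U(M)$.
- For $M\le U(M_0)$, the many-user rate under arbitrary placement and linear delivery is exactly the inverse function $U^{-1}(M)$.

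Both rates are achieved by codes that are linear in both phases. The window between the two ranges remains open. Its length is at most $40\ln N$ files, and at most a fraction $2\sqrt{5\ln N/N}$ of the memory range.

For an arbitrary mixture of levels we obtain an approximation rather than an exact answer. Theorems 2 and 5 place the rate under linear placement between $(1-\frac N{K+1})R^\circ(M)$ and $(1+\frac2{\sqrt N})R^\circ(M)$, for an explicit function $R^\circ$.

Several ingredients are borrowed. The first scheme uses the placement of [1], [12] and signed sums as in [13], arranged as a Koszul complex. Exchanging caches with broadcasts appears in [14] for demand-private caching with two users and two files. The converses refine the successive-decoding bound [6, Lemma 2] with Harder–Narasimhan filtrations [15], a Brascamp–Lieb type inequality (cf. [16]), Shearer-type counting, and the leave-one-out stability argument of learning theory [17]. The forms needed here are proved below.

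*Notations:* $[n]=\{1,\dots,n\}$, $\bar p=1-p$, $x^+=\max\{x,0\}$ and $0^0=1$. A function $\psi$ on subspaces is *supermodular* if $\psi(A+B)+\psi(A\cap B)\ge\psi(A)+\psi(B)$. For a fixed subspace $Q$, the function $A\mapsto\dim(A\cap Q)$ is supermodular, and $A\mapsto\dim A-\dim(A\cap Q)$ is nondecreasing.

## II. System Model

Fix a finite field $\mathbb F$, and measure entropies in symbols of $\mathbb F$. Let $N\ge2$. For each nonempty $\mathcal S\subseteq[N]$ there is a subfile $\overline W_{\mathcal S}$ of $F_{|\mathcal S|}$ symbols, and all symbols are independent and uniform. File $W_i$ consists of the subfiles with $i\in\mathcal S$, and has $F=\sum_l\binom{N-1}{l-1}F_l$ symbols. We write

$$\rho_l=l/N,\qquad \Lambda_l=\binom NlF_l/F,\qquad \Lambda=\sum_l\Lambda_l .$$

The library has $\Lambda F$ symbols. It has *one level* $l$ if only $F_l$ is nonzero, in which case $\Lambda=N/l$.

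A code for $K$ users consists of:

- cache contents $Z_1,\dots,Z_K$, which are functions of the library;
- a message $X_{\mathbf D}$ for each demand vector $\mathbf D=(d_1,\dots,d_K)\in[N]^K$, also a function of the library;
- decoders, with which user $k$ estimates $W_{d_k}$ from $(\mathbf D,Z_k,X_{\mathbf D})$.

The *placement is linear* if every $Z_k$ is an $\mathbb F$-linear function of the whole library. The *delivery is linear* if every $X_{\mathbf D}$ is.

**Definition 1.** A pair $(M,R)$ is *achievable* for $K$ users if there is a sequence of codes, with $F\to\infty$ and the ratios $F_l/F$ fixed, such that the caches have at most $(M+o(1))F$ symbols, the messages have at most $(R+o(1))F$ symbols, and the error probability vanishes for every $\mathbf D$.

For $0\le M\le\Lambda$, let $R_{\rm P}(M,K)$, $R_{\rm D}(M,K)$ and $R_{\rm L}(M,K)$ be the infima of the achievable rates with linear placement, with linear delivery, and with both. They are nondecreasing in $K$. Their limits as $K\to\infty$ are the *many-user rates* $R_{\rm P}(M)$, $R_{\rm D}(M)$ and $R_{\rm L}(M)$.

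## III. Correlation-Aware Scheme with Uncoded Placement

### A. Caching and Delivery of One Level

Each level $l$ is served separately, with a caching fraction $p\in[0,1]$. We group symbols into elements of an extension field $\mathbb K$ of $\mathbb F$ with $|\mathbb K|\ge N$, and ignore rounding, which costs $o(F)$.

*1) Placement phase.* Split each $\overline W_{\mathcal S}$ with $|\mathcal S|=l$ into parts $\overline W_{\mathcal S}^{\mathcal A}$, $\mathcal A\subseteq[K]$, of size $p^{|\mathcal A|}\bar p^{K-|\mathcal A|}F_l$. User $k$ stores the parts with $k\in\mathcal A$, which form a fraction $p$ of the level.

*2) Delivery phase.* Let $J=N-l+1$. Using a Vandermonde matrix, choose linear forms $L_1,\dots,L_N$ in $J$ variables, any $J$ of which are independent. Put $L_{\mathcal S}=\prod_{i\in\mathcal S}L_i$.

The products $L_{\mathcal S}$ with $|\mathcal S|=l$ are a basis of the homogeneous polynomials of degree $l$. Indeed, the $J-1$ forms outside $\mathcal S$ have a common nonzero root, at which $L_{\mathcal S}$ is the only product that does not vanish. So the products are independent, and their number $\binom Nl$ is the dimension of the space.

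For $f=\sum c_{\mathcal S}L_{\mathcal S}$, write $[f]_{\mathcal A}=\sum c_{\mathcal S}\overline W_{\mathcal S}^{\mathcal A}$. For $m$ homogeneous of degree $l-1$ and $\mathcal B=\{k_0<\dots<k_t\}\subseteq[K]$, define

$$Y(m,\mathcal B)=\sum_{i=0}^t(-1)^i\,[L_{d_{k_i}}m]_{\mathcal B\setminus\{k_i\}}. \tag{2}$$

For each $t$, the server sends a basis of the span of these linear combinations.

Suppose user $k$ needs $\overline W_{\mathcal S}^{\mathcal A}$, where $d_k\in\mathcal S$ and $k\notin\mathcal A$. It computes $Y(L_{\mathcal S\setminus\{d_k\}},\mathcal A\cup\{k\})$. One term is $\pm\overline W_{\mathcal S}^{\mathcal A}$, and the others are known from its cache.

### B. Achievable Rate

For $n\ge l$, let $I_n$ be the least element of a uniformly random $l$-subset of $[n]$. Then $\Pr\{I_n=i\}=\binom{n-i}{l-1}/\binom nl$. Comparing consecutive terms gives

$$\Pr\{I_n=i\}\le\frac ln\Big(\frac{N-l}{N-1}\Big)^{i-1},\qquad l\le n\le N. \tag{3}$$

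Define $u_l(p)=\mathbb E[\bar p^{\,I_N}]$. For a library with one level, (1) reads $U(M)=\Lambda u_l(M/\Lambda)$.

**Theorem 1.** For every $K$ and all $p_1,\dots,p_N\in[0,1]$, the pair $\big(\sum_l\Lambda_lp_l,\ \sum_l\Lambda_lu_l(p_l)\big)$ is achievable with both phases linear.

*Proof.* Fix $l$ and $t$. Let $\phi$ be the linear map sending the $k$th unit vector of $\mathbb K^K$ to $L_{d_k}$. The combinations (2) correspond to the image of the Koszul map

$$\partial(m\otimes v_0\wedge\dots\wedge v_t)=\sum_i(-1)^i\phi(v_i)m\otimes v_0\wedge\dots\wedge\widehat{v_i}\wedge\dots\wedge v_t ,$$

which satisfies $\partial^2=0$. Choose a basis $e_1,\dots,e_K$ and variables $z_1,\dots,z_J$ such that $\phi(e_j)=z_j$ for $j\le s$ and $\phi(e_j)=0$ for $j>s$.

Let $m$ be a monomial, $e_{\mathcal B}$ the wedge product indexed by $\mathcal B$, and $j=\min\mathcal B$. If $j>s$, then $\partial(m\otimes e_{\mathcal B})=0$. If $j\le s$ and $z_i$ divides $m$ for some $i<j$, apply $\partial^2=0$ to $(m/z_i)\otimes e_i\wedge e_{\mathcal B}$. This expresses $\partial(m\otimes e_{\mathcal B})$ through terms whose index sets have least element $i$.

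By induction on $j$, the image is spanned by the terms with $j\le s$ in which $m$ involves only $z_j,\dots,z_J$. For each $j$ there are $\binom{N-j}{l-1}\binom{K-j}{t}$ of these. Since $\sum_t\binom{K-j}tp^t\bar p^{K-t}=\bar p^{\,j}$, the server sends at most $\sum_{j\le J}\binom{N-j}{l-1}\bar p^{\,j}F_l=\Lambda_lu_l(p)F$ symbols. ∎

## IV. Correlation-Aware Scheme with Coded Placement

### A. Exchanging the Two Phases

**Lemma 1.** If $(M,R)$ is achievable for $N^K$ users, then $(R,M)$ is achievable for $K$ users. Linear placement becomes linear delivery, and conversely.

*Proof.* Index the users of the large system by the vectors $\mathbf D\in[N]^K$. For $k\in[K]$, let $X^{(k)}$ be its message when each user $\mathbf D$ requests file $d_k$. In the small system, user $k$ caches $X^{(k)}$, and the server answers the demand $\mathbf D$ by sending $Z_{\mathbf D}$. User $k$ then runs the decoder of user $\mathbf D$. The error probability grows by a factor of at most $K$. ∎

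Theorem 1 holds for every number of users. Hence level $l$ can also be served with memory $\Lambda_lu_l(p)$ and rate $\Lambda_lp$, for every $K$. We call this the *mirrored scheme*.

**Example 1.** For $N=3$, $l=2$ and $p=1/2$, Theorem 1 gives $(M,R)=(3/4,5/8)$. The mirrored scheme gives $(5/8,3/4)$, whereas $U(5/8)=217/288>3/4$.

### B. Allocation of Cache Capacity

For $0<\rho\le1$, define

$$\eta_\rho(p)=\frac{\rho\bar p}{\rho+(1-\rho)p},\qquad R^\circ(M)=\min\Big\{\sum_l\Lambda_l\eta_{\rho_l}(p_l):\ \sum_l\Lambda_lp_l\le M,\ p_l\in[0,1]\Big\}.$$

The function $\eta=\eta_\rho$ is convex and decreasing, and satisfies $\frac p{1-p}\cdot\frac{\eta}{1-\eta}=\rho$. It is therefore its own inverse, with fixed point $p_c=\sqrt\rho/(1+\sqrt\rho)\le1/2$.

**Theorem 2.** For every library and every $K$, $R_{\rm L}(M,K)\le(1+2/\sqrt N)R^\circ(M)$.

*Proof.* It su?ces to achieve rate $(1+2\epsilon)\Lambda_l\eta(p)$ with memory $\Lambda_lp$ on each level, where $\epsilon=1/\sqrt N$ and $\rho=\rho_l$.

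If $p\ge p_c$, then $x=\rho+(1-\rho)p\ge\sqrt\rho\ge1/\sqrt N$. By (3),

$$\frac{u_l(p)}{\eta(p)}\le\frac{(N-1)x}{Nx-1}\le1+\epsilon .$$

If $p<p_c$, put $q=\eta(p/(1+\epsilon))\ge p_c$. Then $u_l(q)\le(1+\epsilon)\eta(q)=p$, so the mirrored scheme achieves rate $\Lambda_lq$. The odds of $p$ and of $p/(1+\epsilon)$ differ by the factor $1+\epsilon/\bar p\le1+2\epsilon$. Hence $q\le(1+2\epsilon)\eta(p)$. ∎

## V. Lower Bounds

### A. Filtrations of the Caches

Fix a code with linear placement. View the library as a uniform vector $w$ in $\mathcal V=\mathbb F^{\Lambda F}$. Let $Q_k$ be the kernel of $Z_k$, so that $\dim Q_k\ge(\Lambda-M-o(1))F$. Let $T_i$ be the subspace on which $W_i$ vanishes.

For a given demand vector and a subspace $A$, put

$$h(A)=H(X_{\mathbf D}\mid w+A),$$

where the conditioning is on the coset of $w$. Then $h$ is nonnegative and nondecreasing, and $h(\mathcal V)\le(R+o(1))F$. The function

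$$\varphi(A)=\dim A-h(A)=H(w)-H(X_{\mathbf D},w+A)$$

is nondecreasing, and it is supermodular by the submodularity of entropy.

If $A\subseteq Q_k$, then $w+A$ determines $Z_k$. Fano's inequality gives $h(A)-h(A\cap T_{d_k})\ge\dim A-\dim(A\cap T_{d_k})-\varepsilon$, with $\varepsilon=o(F)$ independent of $A$. Thus, for every subspace $V$,

$$h(V)\ge\dim(V\cap Q_k)-\dim(V\cap Q_k\cap T_{d_k})+h(V\cap Q_k\cap T_{d_k})-\varepsilon. \tag{4}$$

To use (4), we replace a family of kernels by a nested family.

A supermodular function has a largest maximizer, since a sum of maximizers is a maximizer. We need the following comparison.

$(\ast)$ *If $f,f'$ are supermodular and $f'-f$ is nondecreasing, their largest maximizers satisfy $A\subseteq A'$.*

Indeed, $f'(A+A')-f'(A')\ge f'(A)-f'(A\cap A')\ge f(A)-f(A\cap A')\ge0$.

Let $\psi$ be nondecreasing and supermodular on the subspaces of $V$, with $\psi(0)=0$. For real $t$, let $V[t]$ be the largest maximizer of $\psi(A)-t\dim A$. By $(\ast)$, $V[t]$ decreases with $t$. It is left-continuous, and equals $V$ for $t\le0$. We call it the *filtration* of $\psi$. Its *slopes* $a_1\ge\dots\ge a_{\dim V}\ge0$ are defined by $\dim V[t]=|\{i:a_i\ge t\}|$.

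**Lemma 2.** We have $\psi(V[t])=\sum_{a_i\ge t}a_i$. Moreover, every $A\subseteq V$ satisfies

$$\psi(A)\le\int_0^\infty\dim(A\cap V[t])\,dt\le\sum_{i\le\dim A}a_i .$$

*Proof.* Let $t$ be a slope, and let $V'\subset V[t]$ be the next smaller member of the filtration. Both spaces maximize $\psi-t\dim$. Therefore

$$\psi(E)-\psi(V')\le t\dim(E/V')\quad\text{for }E\supseteq V', \tag{5}$$

with equality for $E=V[t]$. Summing these equalities proves the first claim.

By supermodularity and (5) with $E=(A\cap V[t])+V'$,

$$\psi(A\cap V[t])-\psi(A\cap V')\le t\,\big(\dim(A\cap V[t])-\dim(A\cap V')\big).$$

Summing over the distinct slopes gives the integral bound. The last bound follows from $\dim(A\cap V[t])\le\min\{\dim A,\dim V[t]\}$. ∎

**Lemma 3.** Let $\psi(A)=\operatorname{avg}_k\dim(A\cap Y_k)$ for finitely many subspaces $Y_k$. Its slopes on $V$ lie in $[0,1]$, and

$$\operatorname{avg}_k h(V\cap Y_k)\ge\int_0^1h(V[t])\,dt .$$

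*Proof.* The slopes are at most one because $\psi(A)\le\dim A$. By Lemma 2, the claim holds with equality if $h$ is replaced by $\dim$. So it is enough to prove $\operatorname{avg}_k\varphi(V\cap Y_k)\le\int_0^1\varphi(V[t])\,dt$.

Fix a slope $t$, with $V'$ as before. On $E=V[t]/V'$ define $\chi(A/V')=\varphi(A)-\varphi(V')$, and let $E_k$ be the image of $Y_k\cap V[t]$ in $E$. Supermodularity gives

$$\varphi(Y_k\cap V[t])-\varphi(Y_k\cap V')\le\chi(E_k).$$

By (5), $\operatorname{avg}_k\dim(E_k\cap C)\le t\dim C$ for every $C\subseteq E$. Apply Lemma 2 to $\chi$, with filtration $E[s]$:

$$\operatorname{avg}_k\chi(E_k)\le\int_0^\infty\operatorname{avg}_k\dim(E_k\cap E[s])\,ds\le t\int_0^\infty\dim E[s]\,ds=t\chi(E).$$

The right side is $t(\varphi(V[t])-\varphi(V'))$. Summing over the distinct slopes completes the proof. ∎

### B. Exact Bound for One Level

**Theorem 3.** Let the library have one level $l<N$. Let $p\in(0,1]$ and $\pi=1-\bar p\,\frac{N-l}{N-1}$, and suppose that

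$$p\ge\frac12\qquad\text{or}\qquad N\ge\frac l{\pi^2}+\frac{4\ln N}p. \tag{6}$$

Put $\lambda=-u_l'(p)>0$. If $(M,R)$ is achievable with linear placement for $K>N$ users, then

$$R+\lambda M\ \ge\ \Lambda\big(u_l(p)+\lambda p\big)-\frac{N^2\Lambda}{\lfloor(K-1)/N\rfloor}. \tag{7}$$

The proof reveals the files one at a time. Coding across subfiles costs rate in the early stages and may save rate in the late stages. We bound both effects by a single quantity and show that the cost is the larger.

*Proof.*

*Step 1: Coefficients.* For $l\le n\le N$, define

$$r_n=\mathbb E[\bar p^{\,I_n-1}],\quad \lambda_n=\mathbb E[I_n\bar p^{\,I_n-1}],\quad B_n=\bar p(\lambda_n+r_n),\quad \kappa_n=\bar p(\lambda_n-r_n).$$

Then $\lambda_N=\lambda$, $\bar pr_N=u_l(p)$, $\lambda_l=1$, $\kappa_l=0$ and $\lambda_n\le N$.

Put $c_n=1-l/n$. The variable $I_n$ equals $1$ with probability $1-c_n$, and is otherwise distributed as $1+I_{n-1}$. Hence, for $n>l$,

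$$\lambda_n=1-c_n(1-B_{n-1}),\qquad \kappa_n=c_n\bar p^2\lambda_{n-1}. \tag{8}$$

We need three further estimates:

$$B_n-1\le\bar p^2\lambda_n,\qquad \sum_{n=l}^{N-1}\frac{\lambda_n}{n+1}\le\frac1p,\qquad p\lambda_n\ge r_n(1-\bar pr_n). \tag{9}$$

The first holds because $B_n-\bar p^2\lambda_n=\mathbb E[\bar p^{\,I_n}(1+pI_n)]\le1$.

For the second, pass from $[n]$ to $[n+1]$ by inserting a non-member of the random subset at a uniform position. In this coupling $I_n$ is nondecreasing in $n$. The event $\{I_n=i,\ I_{n+1}=i+1\}$ has probability $i\Pr\{I_n=i\}/(n+1)$. For fixed $i$ these events are disjoint, so their probabilities sum to at most one. Multiply by $\bar p^{\,i-1}$ and sum over $i$.

The coupling also shows that $r_n$ is nonincreasing in $n$. The third estimate then follows from

$$\lambda_n=\sum_{i}\bar p^{\,i-1}\Pr\{I_n\ge i\}\,r_{n-i+1}\ \ge\ r_n\sum_i\bar p^{\,i-1}\Pr\{I_n\ge i\}=r_n\frac{1-\bar pr_n}p .$$

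*Step 2: Thresholds.* We choose numbers $\theta_n\in(0,1]$, $l\le n<N$, such that

$$\min\{a,\theta_n\}(\lambda_na-\kappa_n)\ \ge\ B_na-\bar p^2\lambda_n\qquad(0\le a\le1). \tag{10}$$

For $a\le\theta_n$ the difference of the two sides is $\lambda_n(a-\bar p)^2$. So $\theta_n=1$ is always allowed, and we use it for all $n$ when $p\ge1/2$.

When $p<1/2$, put $n_0=\lceil l/\pi^2\rceil$, so that $l<n_0\le N$. Take $\theta_n=1-p/2$ for $n\ge n_0$, and $\theta_n=1$ otherwise.

To verify (10) for $n\ge n_0$, note that the difference is affine on $[\theta_n,1]$ and equals $\frac p2(\lambda_n-B_n)$ at $a=1$. So we need $\bar pr_n\le p\lambda_n$. By (3),

$$r_n\le\frac l{n\pi},\qquad\lambda_n\le\frac l{n\pi^2}. \tag{11}$$

Since $\pi^2\ge l/N$, we have $\pi=p+\bar p\frac{l-1}{N-1}\le p+\bar p\pi^2$. This says $(1-\pi)(p-\bar p\pi)\ge0$, and so

$$\bar p\pi\le p. \tag{12}$$

For $n\ge n_0$, (11) and (12) give $\bar pr_n\le\bar p\pi\le p$. The third estimate in (9) now gives $p\lambda_n\ge\bar pr_n$, as required.

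*Step 3: The defect.* For $A\subseteq\mathcal V$, define

$$\Delta(A)=\sum_{i=1}^N\big(\dim A-\dim(A\cap T_i)\big)-l\dim A .$$

The $i$th summand is the rank of the projection of $A$ onto file $i$. Choose $\dim A$ coordinates onto which $A$ projects bijectively. Each lies in $l$ files, so $\Delta(A)\ge0$. Also $-\Delta$ is supermodular, and therefore

$$\Delta(A\cap A')\le\Delta(A)+\Delta(A'). \tag{13}$$

Suppose that $A\subseteq T_i$ for $N-n$ given files. Averaging over the other $n$ files gives

$$\operatorname{avg}_i\dim(A\cap T_i)=c_n\dim A-\Delta(A)/n. \tag{14}$$

*Step 4: A random chain.* Let $g=\lfloor(K-1)/N\rfloor$. Using a uniform permutation of the users, select disjoint groups $\mathcal G_N,\dots,\mathcal G_l$ of size $g$ and one more user, the *probe*. Write $Q$ for the kernel of the probe.

Independently, draw distinct files $i_N,\dots,i_l$ uniformly. The users in $\mathcal G_n$ request $i_n$, and all others request file $1$. Let $t_{N-1},\dots,t_l$ be uniform on $[0,1]$, independent of each other and of everything else.

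Start from $V_N=\mathcal V$. Given $V_n$, put $V_n'=V_n\cap T_{i_n}$, and take the filtration on $V_n'$ of $\psi(A)=\operatorname{avg}_{k\in\mathcal G_n}\dim(A\cap Q_k)$. For $n>l$, set

$$V_{n-1}=\begin{cases}V_n'[t_{n-1}],&t_{n-1}\le\theta_{n-1},\\0,&\text{otherwise.}\end{cases}$$

Any $N-l+1$ files cover the library, so $V_l'=0$. Write

$$x_n=\mathbb E\,h(V_n),\qquad y_n=\mathbb E\dim(Q\cap V_n),\qquad v_n=\mathbb E\dim V_n,$$

and define $y_n',v_n'$ in the same way from $V_n'$. By (14),

$$y_n'=c_ny_n-\mathbb E\Delta(Q\cap V_n)/n,\qquad v_n'=c_nv_n-\mathbb E\Delta(V_n)/n. \tag{15}$$

Given the files, and the groups and thresholds used before stage $n$, the probe and the members of $\mathcal G_n$ are exchangeable. Average (4) over $\mathcal G_n$ and apply Lemma 3. This gives $x_l\ge y_l-\varepsilon$ and, for $n>l$,

$$x_n\ge y_n-y_n'+x_{n-1}-\varepsilon. \tag{16}$$

*Step 5: Passing from the group to the probe.* Exchange a user $k\in\mathcal G_n$ with the probe, and call the resulting filtration $\widetilde V[t]$. The function $\dim(A\cap Q_k)+\dim A-\dim(A\cap Q)$ is nondecreasing. So $(\ast)$ gives $\widetilde V[t+1/g]\subseteq V_n'[t]$. By exchangeability, and after averaging over $k$,

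$$\mathbb E\dim(Q\cap V_n'[t])\ge\mathbb E\,\psi(V_n'[t+1/g]).$$

Let $a_i$ be the slopes of $\psi$. Integrating over $t\in[0,\theta_{n-1}]$ and using Lemma 2, we obtain

$$y_{n-1}\ge\mathbb E\sum_ia_i\min\{a_i,\theta_{n-1}\}-\frac{\Lambda F}g,\qquad v_{n-1}=\mathbb E\sum_i\min\{a_i,\theta_{n-1}\}.$$

There are $\dim V_n'$ slopes, and $\mathbb E\sum_ia_i=y_n'$. Hence (10) yields

$$\lambda_{n-1}y_{n-1}-\kappa_{n-1}v_{n-1}\ge B_{n-1}y_n'-\bar p^2\lambda_{n-1}v_n'-N\Lambda F/g. \tag{17}$$

Put $s_n=x_n-\lambda_ny_n+\kappa_nv_n$, so that $s_l\ge-\varepsilon$. Combining (8) with (15)–(17) gives

$$s_n\ge s_{n-1}+b_n-\varepsilon-N\Lambda F/g,\tag{18}$$

where

$$b_n=\frac{(1-B_{n-1})\,\mathbb E\Delta(Q\cap V_n)+\bar p^2\lambda_{n-1}\,\mathbb E\Delta(V_n)}n .$$

*Step 6: The sum of the $b_n$ is nonnegative.* If $B_{n-1}\le1$, then $b_n\ge0$. When $p\ge1/2$ this holds for every $n$, because $B_n=\mathbb E[(I_n+1)\bar p^{\,I_n}]\le1$.

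Let $p<1/2$, and put $m=N-n_0$. For $n\ge n_0$, (11) gives $\lambda_n\le1$, so $B_{n-1}\le1$ by (8). For the first stage, (8) and (11) give

$$b_N\ge\frac{1-\lambda_N}{N-l}\,\mathbb E\Delta(Q)\ge\frac m{N^2}\,\mathbb E\Delta(Q).$$

Now suppose $B_{n-1}>1$, so that $n<n_0$. Then $V_n=0$ unless $t_{N-1},\dots,t_{n_0}$ are all at most $1-p/2$. This event is independent of $Q$ and has probability at most $e^{-pm/2}$. By (13),

$$\mathbb E\Delta(Q\cap V_n)\le e^{-pm/2}\,\mathbb E\Delta(Q)+\mathbb E\Delta(V_n).$$

The first estimate in (9) absorbs the last term, and leaves $b_n\ge-\frac{\lambda_{n-1}}ne^{-pm/2}\,\mathbb E\Delta(Q)$. The second estimate then gives

$$\sum_{n=l+1}^Nb_n\ge\Big(\frac m{N^2}-\frac{e^{-pm/2}}p\Big)\mathbb E\Delta(Q).$$

By (6), $pm\ge4\ln N-\frac12$. Hence $pm\,e^{pm/2}\ge(4\ln2-\frac12)e^{-1/4}N^2>N^2$, and the sum is nonnegative.

Summing (18), we find $s_N\ge-N\varepsilon-N^2\Lambda F/g$. Finally, substitute

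$$x_N\le(R+o(1))F,\quad y_N\ge(\Lambda-M-o(1))F,\quad v_N=\Lambda F,\quad \lambda_N-\kappa_N=u_l(p)+\lambda p .$$

Dividing by $F$ and letting $F\to\infty$ proves (7). ∎

Condition (6) is monotone in $p$. Let $p_0$ be the least $p$ that satisfies it, and put $M_0=\Lambda p_0$.

**Theorem 4 (Exact many-user rates).** For every $N\ge2$ and every library with one level $l<N$,

$$R_{\rm P}(M)=R_{\rm L}(M)=U(M)\qquad\text{for }M_0\le M\le\Lambda,$$

$$R_{\rm D}(M)=R_{\rm L}(M)=U^{-1}(M)\qquad\text{for }0\le M\le U(M_0).$$

*Proof.* Theorem 1 and the mirrored scheme give the upper bounds. For the first lower bound, take $p=M/\Lambda$ in (7) and let $K\to\infty$.

For the second, let $R>R_{\rm D}(M)$. By Lemma 1, $(R,M)$ is achievable with linear placement for every $K$. Choose $p\ge p_0$ with $\Lambda u_l(p)=M$. Letting $K\to\infty$ in (7) gives $M+\lambda R\ge M+\lambda\Lambda p$. Thus $R\ge\Lambda p=U^{-1}(M)$. ∎

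**Remark 1 (Coded placement is necessary).** The function $\frac p{1-p}\cdot\frac{u_l(p)}{1-u_l(p)}$ has logarithmic derivative $\frac1{p\bar p}-\frac{\lambda_N}{u_l(1-u_l)}$. This is negative by the third estimate in (9), which is strict for $n=N>l$ and $0<p<1$. So the function decreases strictly, to its limit $\rho_l$ at $p=1$.

It follows that $u_l\ge\eta_{\rho_l}$, and that $u_l(u_l(p))>p$ whenever $u_l(p)<p<1$. The inequality $u_l(p)<p$ holds for $p\ge p_0$. For $p\ge1/2$ it follows from $r_N<1$. Otherwise it follows from (12) and the first bound in (11), which is strict because $I_N$ is bounded.

Hence $U^{-1}(M)<U(M)$ for $0<M\le U(M_0)$. The uncoded-placement converse [4, Theorem 1] tends to $U(M)$ as $K\to\infty$, so no uncoded placement attains the many-user rate in this range.

**Remark 2 (Size of the window).** For $l=1$, the second condition in (6) reads $M^2\ge N+4M\ln N$, with $M=Np$. So $M_0\le\min\{N/2,\sqrt N+4\ln N\}$.

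For general $l$, let $\rho=l/N$ and $p=p_c+\frac{10\ln N}{N-l}$, and suppose $p<1/2$. Then $\pi\ge\rho+(1-\rho)p-\frac1N\ge\sqrt\rho+\frac{8\ln N}N$. The derivation of (12) gives $\pi\le2p$. Therefore

$$\pi^2\Big(N-\frac{4\ln N}p\Big)\ge\pi(\pi N-8\ln N)\ge l,$$

which is (6). Since also $\frac12-p_c\le\frac{1-\rho}2$,

$$p_0-p_c\le\min\Big\{\frac{10\ln N}{N-l},\frac{N-l}{2N}\Big\}\le\sqrt{\frac{5\ln N}N}.$$

The tangent to $\eta_\rho$ at $p_c$ gives $u_l(p_0)\ge\eta_\rho(p_0)\ge2p_c-p_0$. So the window $(U(M_0),M_0)$ has length at most $2\Lambda(p_0-p_c)$. This is at most $40\ln N$, and at most $2\Lambda\sqrt{5\ln N/N}$.

### C. Bound for Several Levels

**Theorem 5.** For every library, every $K$ and $0\le M\le\Lambda$,

$$R_{\rm P}(M,K)\ \ge\ R^\circ\Big(M+\frac{\Lambda-M}{K+1}\Big)\ \ge\ \Big(1-\frac N{K+1}\Big)R^\circ(M).$$

*Proof.* Order the coordinates of $\mathcal V$ by nondecreasing level. Let $\varrho_j$ be the fraction of files containing coordinate $j$, and put $\omega_j=\varrho_j/(1-\varrho_j)$. If $\varrho_j=1$, use a value slightly below one in $\omega_j$ and let it tend to one at the end.

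Let $E_j$ be the span of the first $j$ unit vectors. For a subspace $A$, put

$$\mathcal J(A)=\{j:A\cap E_j\ne A\cap E_{j-1}\},\qquad\Omega(A)=\sum_{j\in\mathcal J(A)}\omega_j .$$

Both are nondecreasing in $A$, and $|\mathcal J(A)|=\dim A$. The set $\mathcal J(A\cap T_i)$ contains no coordinate of file $i$. So, for uniform $i$,

$$\mathbb E\big[\dim A-\dim(A\cap T_i)\big]\ge\sum_{j\in\mathcal J(A)}\varrho_j\ge\mathbb E\,\Omega(A\cap T_i). \tag{19}$$

Draw the demands independently and uniformly. Put $Y_k=Q_k\cap T_{d_k}$, and take the filtration on $\mathcal V$ of $\psi(A)=\operatorname{avg}_k\dim(A\cap Y_k)$, with slopes $a_j$. For $x>0$, write $V(x)=\mathcal V[1-x]$ and $\xi_j=1-a_j$, and define

$$G(x)=\operatorname{avg}_k\big[\dim(V(x)\cap Q_k)-\dim(V(x)\cap Y_k)\big].$$

The filtration of $\psi$ restricted to $\mathcal V[t]$ is $s\mapsto\mathcal V[\max\{s,t\}]$. So (4) and Lemma 3 give

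$$x\,h(V(x))-\int_0^xh(V(y))\,dy\ge G(x)-\varepsilon$$

for $x\le1$. Both sides are constant for $x\ge1$.

After division by $x^2$, the left side is the derivative of $x^{-1}\int_0^xh(V(y))\,dy$. This function is nonnegative and tends to $h(\mathcal V)$ as $x\to\infty$. Thus, for every $x_0>0$,

$$h(\mathcal V)\ge\int_{x_0}^\infty\frac{G(x)}{x^2}\,dx-\frac\varepsilon{x_0}. \tag{20}$$

We bound $G$ in two ways. First, the cache constraint and Lemma 2 give

$$G(x)\ge\sum_{\xi_j\le x}\xi_j-(M+o(1))F. \tag{21}$$

Second, omit the $k$th summand from $\psi$, and let $V^k(x)$ be the resulting subspace. It is independent of $d_k$, and $(\ast)$ gives $V(x-\frac1K)\subseteq V^k(x)\subseteq V(x)$ for $x>1/K$. Applying (19) to $V^k(x)\cap Q_k$, we obtain

$$\mathbb E\,G(x)\ge\mathbb E\operatorname{avg}_k\Omega\big(V(x-\tfrac1K)\cap Y_k\big)\ge\mathbb E\sum_{\xi_j\le x-1/K}\omega_ja_j. \tag{22}$$

To justify the last step, average the indicator vectors of $\mathcal J(V(x-\frac1K)\cap Y_k)$ over $k$. By Lemma 2, the result has total $\sum_{\xi_j\le x-1/K}a_j$, and its first $j$ entries sum to at most $a_1+\dots+a_j$. The weights $\omega_j$ are nondecreasing, so summation by parts gives the inequality.

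Fix $\lambda>0$, and put $\mu=\lambda K/(K+1)$ and $x_0=\min\{1/K,1/\mu\}$. In (20), use (22) for $1/K<x<1/\mu$ and (21) for $x\ge1/\mu$. This gives

$$(R+\mu M+o(1))F\ge\mathbb E\sum_j\Big[\omega_j(1-\xi_j)\Big(\frac1{\xi_j+1/K}-\mu\Big)^++\min\{1,\mu\xi_j\}\Big].$$

With $z=(K\xi_j+1)/(K+1)\in(0,1]$, the $j$th summand is at least

$$\omega_j(1-z)(1/z-\lambda)^++\min\{1,\lambda z\}-\frac\lambda{K+1}. \tag{23}$$

The first two terms of (23) sum to at least $\gamma(\varrho_j)$, where $\gamma(\rho)=\min_{0\le p\le1}(\lambda p+\eta_\rho(p))\le1$. Indeed, if $\lambda z\ge1$ their sum is $1$. Otherwise it is $1-p(1/z-\lambda)$, with $p=(z-\varrho_j)/(1-\varrho_j)$. This is at least $1$ if $p<0$, and equals $\lambda p+\eta_{\varrho_j}(p)$ if $p\ge0$.

We conclude that, for every $\lambda>0$,

$$R+\lambda\,\frac{KM+\Lambda}{K+1}\ge\sum_l\Lambda_l\gamma(\rho_l).$$

The right side is $\min_{M'}(\lambda M'+R^\circ(M'))$. Since $R^\circ$ is convex, this proves the first inequality of the theorem.

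For the second, let $(p_l)$ be an optimal allocation at $M$. Since $|\eta'_{\rho_l}|\le N$, it has a Lagrange multiplier $\lambda\le N$, with $\lambda\le|\eta'_{\rho_l}(p_l)|$ whenever $p_l>0$. Also

$$\bar p\,|\eta'_{\rho_l}(p)|=\frac{\eta_{\rho_l}(p)}{\rho_l+(1-\rho_l)p}\le N\eta_{\rho_l}(p).$$

Hence $\lambda\bar p_l\le N\eta_{\rho_l}(p_l)$ for every $l$, including those with $p_l=0$. Summing gives $\lambda(\Lambda-M)\le NR^\circ(M)$. The supporting line of $R^\circ$ at $M$ now gives the second inequality. ∎

**Remark 3.** Theorems 2 and 5 give $R^\circ(M)\le R_{\rm P}(M)\le(1+2/\sqrt N)R^\circ(M)$ for all subfile sizes and all $M$. The scheme of Theorem 2 treats the levels separately. So, with linear placement and many users, coding across levels gains at most the factor $1+2/\sqrt N$. These bounds also apply inside the window of Theorem 4.

## VI. Numerical Results

Table I lists many-user rates at points covered by Theorem 4. Condition (6) holds for $p\ge0.229$ when $(N,l)=(100,1)$, for $p\ge0.26$ when $(N,l)=(100,2)$, and for $p\ge1/2$ in all cases.

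**Table I.** Many-user delivery rates, rounded.

| $N$ | $l$ | $M$ | Optimal linear rate $R_{\rm L}(M)$ | Uncoded placement $U(M)$ | $R^\circ(M)$ |
|---|---|---|---|---|---|
| 10 | 2 | 0.889 | 2.50 | 2.66 | 2.40 |
| 10 | 2 | 2.5 | 0.89 | 0.89 | 0.83 |
| 100 | 2 | 0.99 | 25.00 | 28.17 | 24.88 |
| 100 | 2 | 15 | 2.28 | 2.28 | 2.23 |
| 100 | 1 | 2 | 33.33 | 42.50 | 32.89 |
| 100 | 1 | 25 | 3.00 | 3.00 | 2.91 |

For 100 independent files and $M=2$, coded placement lowers the rate by about 22%. For $M=25$, no linear placement improves on uncoded placement.

## VII. Conclusions

For libraries with one level of commonness, we have determined the many-user rate of linear codes exactly, outside a window of $O(\log N)$ files. Uncoded placement is optimal above the window. Below it, the optimal scheme is obtained by exchanging the caches with the broadcasts. For mixtures of levels, the many-user rate under linear placement is determined within a factor $1+2/\sqrt N$.

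We have not determined the exact rate inside the window, for mixtures of levels, or for finite $K$. Each converse needs one linear phase, and it remains open whether codes that are nonlinear in both phases can do better.

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] Q. Yang and D. Gündüz, "Centralized coded caching of correlated contents," arXiv:1711.03798.

[3] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Rate-memory trade-off for caching and delivery of correlated sources," arXiv:1806.07333.

[4] K. Wan, D. Tuninetti, M. Ji, and G. Caire, "On coded caching with correlated files," arXiv:1901.05732.

[5] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[6] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

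[7] Z. Chen, P. Fan, and K. B. Letaief, "Fundamental limits of caching: Improved bounds for users with small buffers," *IET Commun.*, vol. 10, no. 17, 2016.

[8] C. Tian and J. Chen, "Caching and delivery via interference elimination," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

[9] J. Gómez-Vilardebó, "Fundamental limits of caching: Improved rate-memory tradeoff with coded prefetching," *IEEE Trans. Commun.*, vol. 66, no. 10, 2018.

[10] D. Cao and Y. Xu, "Characterizing linear memory-rate tradeoff of coded caching: The $(N,K)=(3,3)$ case," arXiv:2005.05548.

[11] Y. Ma and D. Tuninetti, "Coded caching with linear coded placement: Exact tradeoff for the three user case," in *Proc. Allerton Conf.*, 2023.

[12] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[13] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval," *IEEE Trans. Inf. Theory*, vol. 67, no. 6, 2021.

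[14] V. R. Aravind, P. Sarvepalli, and A. Thangaraj, "Subpacketization in coded caching with demand privacy," arXiv:1909.10471.

[15] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, vol. 212, 1975.

[16] M. Christ, J. Demmel, N. Knight, T. Scanlon, and K. Yelick, "Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1," arXiv:1308.0068.

[17] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.
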